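# A note on the error bound of the Devroye–Györfi–Lugosi test

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the uniform exponential bound of Devroye, Györfi, and Lugosi for robust testing among $k$ nominal densities. The proof observes that an error forces a single statistic, that of the correct hypothesis, above a fixed level. The test, the assumptions, and the exponent are unchanged, and the factor $2k(k-1)^2$ in the bound drops to $k(k-1)$.

KEY WORDS AND PHRASES: robust testing, minimum distance, total variation

## 1 Result

Consider $k\ge2$ known densities $f^{(1)},\dots,f^{(k)}$ on $\mathbb R^d$, called nominal, and an i.i.d. sample $X_1,\dots,X_n$ from an unknown density $f$. Write $\|g-h\|=\int|g-h|$, fix $\epsilon>0$, and for $j=1,\dots,k$ put

$$\Delta_j=\frac12\min_{i\ne j}\|f^{(i)}-f^{(j)}\|,\qquad H_j=\left\{f:\|f-f^{(j)}\|\le\Delta_j-\epsilon\right\}.$$

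One of these disjoint classes contains $f$, and a test makes an error if it names another.

For $k=2$, Huber [6] found a minimax test by clipping the likelihood ratio. For general $k$, Devroye, Györfi, and Lugosi [3] proposed a minimum distance test and bounded its probability of error by $2k(k-1)^2e^{-n\epsilon^2/2}$. Biglieri and Györfi [2] returned to the binary case, and Afşer [1] applied the bound, with the same factor, to classification. We know of no published proof for general $k$ other than that of [3]. This note gives a shorter one, using an argument from density estimation that is credited in Section 2.

To describe the test of [3], let $\mu$ and $\nu_i$ be the probability measures with densities $f$ and $f^{(i)}$, and let $\mu_n(A)$ be the fraction of the sample that falls in $A$. The class $\mathcal A$ consists of one set for each pair of indices,

$$A_{i,j}=\{x:f^{(i)}(x)>f^{(j)}(x)\},\qquad 1\le i<j\le k.$$

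The test accepts a hypothesis $H_i$ for which

$$T_i=\max_{A\in\mathcal A}|\mu_n(A)-\nu_i(A)|$$

is smallest. In [3] ties go to the lowest index. Here they may be broken in any way.

We use the same two classical facts as [3], and both are proved in Section 2 for completeness. The first is due to Scheffé [8]: for densities $g,h$ and any Borel set $A$,

$$\left|\int_A(g-h)\right|\le\frac12\|g-h\|,\qquad\text{with equality if }A=\{g>h\}.\tag{1}$$

The second is Hoeffding's bound [5] for the binomial distribution: for any Borel set $A$ and $t>0$,

$$\mathbb P\{|\mu_n(A)-\mu(A)|\ge t\}\le2e^{-2nt^2}.\tag{2}$$

Since $k(k-1)\le 2k(k-1)^2$, the following statement contains the theorem of [3].

**Theorem 1** *If $f\in H_j$ for some $j$, then*

$$\mathbb P\{\mathit{error}\}\le k(k-1)\,e^{-n\epsilon^2/2}.$$

**Proof.** Suppose that the test accepts $H_i$ with $i\ne j$, so that $T_i\le T_j$. If $A\in\mathcal A$ is the set of the pair $\{i,j\}$, then by (1) and the triangle inequality,

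$$\Delta_j\le|\nu_i(A)-\nu_j(A)|\le T_i+T_j\le2T_j.\tag{3}$$

Thus $|\mu_n(B)-\nu_j(B)|\ge\Delta_j/2$ for some $B\in\mathcal A$. But $|\mu(B)-\nu_j(B)|\le(\Delta_j-\epsilon)/2$ by (1), so $|\mu_n(B)-\mu(B)|\ge\epsilon/2$. By (2), this has probability at most $2e^{-n\epsilon^2/2}$ for each fixed $B$, and $\mathcal A$ has at most $k(k-1)/2$ members. $\square$

## 2 Discussion

METHODOLOGY. Inequality (3) is the familiar reason why nearest neighbor decoding corrects errors smaller than half the minimum distance. Both deterministic steps of our proof also occur inside the standard analysis of the minimum distance estimate of Yatracos [10]. See the proof of Theorem 6.3 in Devroye and Lugosi [4] and, for a variant of the estimate, Mahalanabis and Štefankovič [7, Section 2.1]. For $k=2$, the test compares one frequency with a midpoint, and its analysis by (2) is standard (see, e.g., Vallinayagam, Pensia, and Jog [9, Appendix B.1]). We claim no novelty for these steps.

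The analysis in [4] continues to the conclusion that the selected index $i$ satisfies

$$\|f^{(i)}-f\|\le3\min_{\ell}\|f^{(\ell)}-f\|+4\max_{A\in\mathcal A}|\mu_n(A)-\mu(A)|.$$

This conclusion is too weak for Theorem 1. Indeed, let $f$ lie on the segment from $f^{(j)}$ to its nearest neighbor $f^{(i)}$, at distance $\Delta_j-\epsilon$ from $f^{(j)}$. Then $\|f^{(i)}-f\|=\Delta_j+\epsilon$, so for $\epsilon\le\Delta_j/2$ the wrong index $i$ satisfies the inequality whatever the sample is. Our observation is that one should stop earlier, at the distance between the selected and the correct *nominal* densities, which is either zero or at least $2\Delta_j$.

COMPARISON WITH THE ORIGINAL PROOF. The argument in [3] introduces the population version $\max_{A\in\mathcal A}|\mu(A)-\nu_i(A)|$ of every statistic and shows, by a chain of five steps, that the correct one is smallest by a margin $\epsilon$. A second chain, of eight steps, transfers this margin to the sample. It takes a union bound over the competitors, centers two maxima at their population versions, splits the resulting event in two, bounds the fluctuation of each maximum, and takes another union bound over $\mathcal A$.

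In the proof above, (3) eliminates the competitor before any probability is computed, since every error lies in the single event $\{T_j\ge\Delta_j/2\}$. The population statistics, the margin inequality, the splitting, and the first union bound are therefore not needed. The last two account for the factor $2(k-1)$ that is saved.

THE TWO CLASSICAL FACTS. Since $\int(g-h)=0$, the positive and negative parts of $g-h$ both have integral $\|g-h\|/2$. Now (1) follows from

$$-\int(g-h)^-\le\int_A(g-h)\le\int(g-h)^+,$$

where the upper bound is attained at $A=\{g>h\}$.

For (2), put $p=\mu(A)$ and $\psi(s)=\log(1-p+pe^s)$. Then $\psi(0)=0$, $\psi'(0)=p$, and $\psi''=\psi'(1-\psi')\le1/4$. By independence and Taylor's theorem, for all real $s$,

$$\mathbb E\,e^{sn(\mu_n(A)-p)}=e^{n(\psi(s)-ps)}\le e^{ns^2/8}.\tag{4}$$

Markov's inequality with $s=\pm4t$ gives (2).

A BINOMIAL BOUND CANNOT BE AVOIDED. Take $k=2$ and $0\le p\le1-\epsilon$. Let $f^{(1)}$ equal $p$ on $[0,1]$ and $1-p$ on $(1,2]$, and define $f^{(2)}$ likewise with $p+\epsilon$ in place of $p$. Then $\Delta_1=\epsilon$, and for $f=f^{(1)}\in H_1$ the test of [3] errs exactly when $\mu_n([0,1])>p+\epsilon/2$. Hence any proof of the theorem also proves, up to a constant factor, the upper tail of (2) for such $p$ and $t=\epsilon/2$.

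A SMALLER FACTOR. This last remark is not needed for Theorem 1. If we keep track of the set used in (3), the Cauchy–Schwarz inequality improves the bound to

$$\mathbb P\{\text{error}\}\le(k-1)\sqrt{k}\;e^{-n\epsilon^2/2}.$$

To see this, let $f\in H_j$, and let $\mathcal B$ consist of the sets in $\mathcal A$ and their complements, so that $|\mathcal B|\le k(k-1)$. For $B\in\mathcal B$ define

$$W(B)=\exp\left\{2n\epsilon\left(\mu_n(B)-\nu_j(B)-\Delta_j/2\right)\right\}.$$

By (1), and by (4) with $s=2\epsilon$, we have $\mathbb EW(B)\le e^{-n\epsilon^2}e^{n\epsilon^2/2}=e^{-n\epsilon^2/2}$. Again by (1), for each $i\ne j$ we may fix $B_i\in\mathcal B$ with $\nu_i(B_i)\ge\nu_j(B_i)+\Delta_j$. If $H_i$ is accepted, then for some $B\in\mathcal B$,

$$\mu_n(B)-\nu_j(B)=T_j\ge T_i\ge\nu_i(B_i)-\mu_n(B_i)\ge\Delta_j+\nu_j(B_i)-\mu_n(B_i),$$

and so $W(B)W(B_i)\ge1$. An error therefore implies $UV\ge1$, where $U=\sum_{B\in\mathcal B}W(B)$ and $V=\sum_{i\ne j}W(B_i)$. Consequently,

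$$\mathbb P\{\text{error}\}\le\mathbb E\sqrt{UV}\le\sqrt{\mathbb EU\;\mathbb EV}\le(k-1)\sqrt k\;e^{-n\epsilon^2/2}.$$
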